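# THE NUMBER OF SUPPORT POINTS OF THE LEAST FAVOURABLE PRIOR FOR A CONSTRAINED BINOMIAL PROPORTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binomial proportion known to lie in $[a,b]$ is estimated from $n$ trials under quadratic loss. Marchand and MacGibbon determined when a prior on $\{0,b\}$ is least favourable for $[0,b]$. We study the number $N$ of support points of the least favourable prior beyond that range. For every fixed interval $[a,b]\ne[0,1]$ with $a<1/2<b$, this prior is unique for large $n$ and
$$(K-o(1))\,n^{3/4}\le N\le C\,n^{3/4}(\log n)^{1/2},$$
with an explicit constant $K>0$. For $[0,b]$ with $b\le1/2$, and for all $n$, we show that $N$ lies between absolute constant multiples of $1+\sqrt{nb}$ and $1+nb$.

*AMS subject classifications:* 62C10, 62C20, 62F10, 62F30.
*Keywords and phrases:* minimax estimation, least favourable distribution, binomial distribution, constrained parameter space, support size.

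## 1. INTRODUCTION

When a parameter is confined to an interval, a minimax estimator is usually found as the Bayes rule of a discrete least favourable prior. The number of its support points decides whether an explicit solution can be expected, and it governs the cost of computing one.

For a binomial proportion, Moors [15] and Berry [3] treated small samples. Marchand and MacGibbon [12, Theorem 2.1] showed that a prior on $\{0,b\}$ is least favourable for $[0,b]$ under quadratic loss when $b\le b_*(n)$, where $nb_*(n)\to0.9129\ldots$. Marchand, Perron and Gueye [14] and Marchand and Parsian [13] obtained further results for small parameter spaces, and Braess and Dette [4] found the minimax risk to first order. For a fixed interval and growing $n$, the only bounds on the support size known to us are upper bounds linear in $n$, such as those of Dytso, Goldenbaum, Poor and Shamai [7].

More is known in related Gaussian problems. For a normal mean in $[-A,A]$, Barletta and Dytso [2] proved that at least order $A\sqrt{\log A}$ points are needed. For the prior maximizing mutual information, Abbott and Machta [1] predicted the order $A^{4/3}$. Firdaus, Barletta and Dytso [9] proved the lower bound, and Li [11], among others, proved the asymptotic formula. Since $A$ corresponds to $\sqrt n$, these results suggest $n^{2/3}$ points here. We show that the exponent is $3/4$ for every fixed proper subinterval with $1/2$ in its interior.

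The problem is as follows. Let $X\sim Bi(n,\theta)$ with $\theta\in[a,b]$, and let $r$ be the minimax risk under the loss $(d-\theta)^2$. By Wald [16], a least favourable prior $G$ exists. Its Bayes rule $\delta$ has risk $R(\theta)\le r$ on $[a,b]$, with equality on the support of $G$. We write $N$ for the cardinality of that support, and $[A]$ for the indicator of $A$.

Section 2 collects basic properties of $\delta$, treats $b\le1/2$, and states the main result, Theorem 2.3. Section 3 proves its lower bound. As in [9], a squared-sinc test function bounds the mass of each atom. Section 4 proves the upper bound by counting sign changes and complex zeros, a combination used in [8]. The new ingredient is Proposition 4.1, a unique continuation estimate for the minimax rule. It is proved in the Appendix, after the discussion in Section 5.

## 2. THE MINIMAX RULE AND THE SIZE OF THE SUPPORT

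### 2.1 *The Coefficients of the Risk Function*

Put $\nu=n+1$, let $\xi$ be one further Bernoulli trial, and set $Y=X+\xi$. Write $u=y/\nu$ and $p_\theta(y)=\binom\nu y\theta^y(1-\theta)^{\nu-y}$. Since $R(\theta)=E_\theta(\delta(X)-\xi)^2-\theta(1-\theta)$, conditioning on $Y$ gives $R(\theta)-r=\sum_{y=0}^\nu S(y)p_\theta(y)$, where
$$S(y)=(1-u)\delta(y)^2+u\{1-\delta(y-1)\}^2-\tfrac\nu n u(1-u)-r. \tag{2.1}$$
We set $\delta(-1)=\delta(0)$ and $\delta(\nu)=\delta(n)$. Note that $|S|\le2$.

For a measure $\mu$, let $M_\mu(z)=\int\theta^z(1-\theta)^{\nu-z}d\mu$, and put $M=M_G$. Let $q$ and $m$ be the marginal probability functions of $X$ and $Y$ under $G$. Then
$$\frac{\delta(x)}{1-\delta(x)}=\frac{M(x+1)}{M(x)},\qquad m(y)=\binom\nu yM(y),$$
$$q(x)=\Big(1-\frac x\nu\Big)m(x)+\frac{x+1}\nu\, m(x+1).$$

**LEMMA 2.1.**

(a) $\delta(x+1)-\delta(x)\ge \mathrm{Var}(\theta\mid x)/\delta(x)$ for $0\le x<n$.

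(b) For fixed $a<b$, $\delta(x)$ is within $O(n^{-1/2})$ of the point of $[a,b]$ nearest to $x/n$.

(c) $S(y)\ge\{\delta(y-1)-u\}^2-u(1-u)/n-r$. In particular, $S(y)\ge1/n$ if $u$ is at distance at least $2/\sqrt n$ from $[a,b]$.

(d) If $S\not\equiv0$, the number of zeros of $R-r$ in $(0,1)$ is at most the number of sign changes of $S$.

**Proof.** (a) The posterior mean after one more success is $\delta(x)+\mathrm{Var}(\theta\mid x)/\delta(x)$. Removing a failure can only increase it.

(b) If $x/n\in[a,b]$, then $x$ is a median of $Bi(n,x/n)$. As $\delta$ is nondecreasing, $(\delta(x)-x/n)^2\le2r\le1/(2n)$. For other $x$, use monotonicity and $a\le\delta\le b$.

(c) Replace $\delta(y)$ by $\delta(y-1)$ in (2.1).

(d) Apply Descartes' rule of signs in the variable $\theta/(1-\theta)$. ∎

### 2.2 *Quadratic Loss, $\theta\le b\le1/2$*

The two-point prior of [12] requires $nb$ to be bounded. Our first result shows that the same is true of any fixed number of points.

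**THEOREM 2.2.** There is an absolute constant $c>0$ such that, for $a=0$, $0<b\le1/2$ and all $n\ge1$, every least favourable prior satisfies
$$c\,(1+\sqrt{nb})\le N\le7(1+nb).$$

**Proof.** The sample proportion shows that $r\le b/n$. By Lemma 2.1(c), $S(y)>0$ for $u>3\max(b,1/n)$. Lemma 2.1(d) now gives the upper bound; if the stated range of $u$ is empty, use $S(\nu)\ge1/4-r>0$.

For the lower bound, let $B$ be a large absolute constant. We may assume $nb\ge4B^2$. Put $h=B\sqrt{b/n}$, and suppose that $(\theta-h,\theta+h)$ misses the support for some $\theta\in[b/2,b]$. Whenever $|\delta(x)-\theta|\le h/2$, the posterior variance is at least $h^2/4$. By Lemma 2.1(a), there are at most $1+8b/h$ such $x$. Each has probability $O((nb)^{-1/2})$ under $\theta$, so their total probability is at most $1/2$ when $B$ is large. Then $R(\theta)\ge h^2/8>b/n$, which is impossible. Thus every such interval meets the support, and at least $\sqrt{nb}/(4B)$ of them are disjoint. ∎

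### 2.3 *Quadratic Loss, $a<1/2<b$*

**THEOREM 2.3.** Fix $0\le a<1/2<b\le1$ with $[a,b]\ne[0,1]$. Put $a_*=\max(a,1-b)$ and
$$K=\frac1{2\sqrt2\,\pi}\int_{a_*}^{1-a_*}\left\{\frac1{\theta(1-\theta)}\log\frac{\theta(1-\theta)}{a_*(1-a_*)}\right\}^{1/2}d\theta .$$
For all large $n$, the least favourable prior is unique and
$$(K-o(1))\,n^{3/4}\le N\le C(a,b)\,n^{3/4}(\log n)^{1/2}.$$

The theorem covers $[0,b]$ for $1/2<b<1$ and $[a,1-a]$ for $0<a<1/2$. By reflection, we assume from now on that $a=a_*>0$, so that $[a,1-a]\subset[a,b]$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is large.

## 3. THE LOWER BOUND

### 3.1 *Comparison with the Unconstrained Problem*

Let $s=\sqrt n/2$, and let $\beta$ be the Beta$(s,s)$ density. Its Bayes rule $\delta_0(x)=(x+s)/(n+2s)$ has constant risk $r_0=1/\{4(\sqrt n+1)^2\}$ (Hodges and Lehmann [10]). Let $M_0,m_0$ be the analogues of $M,m$ for $\beta$. The sequence $m_0$ is symmetric and unimodal, and Stirling's formula gives
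$$m_0(y)=\nu^{-1}\beta(u)\exp\{O(n/\min(y,\nu-y))\}\qquad\text{if }\min(y,\nu-y)\ge\sqrt n. \tag{3.1}$$

Put
$$\Delta=\delta-\delta_0,\qquad \psi=m/m_0,\qquad D=r_0-r,\qquad \tau=\{4a(1-a)\}^s .$$
Since $\delta$ is Bayes for $G$, and since $r_0\le\int R\beta\le r+\int_{[a,b]^c}\beta$, we have
$$\sum_xq(x)\Delta(x)^2=D\le n^C\tau. \tag{3.2}$$

If $m(y)\ge m(y-1)$, then $\delta(y-1)\ge y/(n+2)$, and so
$$\Delta(y-1)\ge\frac{(s-1)(2y-n-2)}{(n+2)(n+2s)}.$$
Consequently, for $u$ bounded below by a constant greater than $1/2$,
$$m(y)\ge m(y-1)\quad\Longrightarrow\quad q(y-1)\Delta(y-1)^2\ge c\,m(y)/n. \tag{3.3}$$
The mirror statement holds to the left of $1/2$.

**LEMMA 3.1.** $\sum_y(\sqrt{m(y)}-\sqrt{m_0(y)})^2\le n^C\tau$.

**Proof.** For $na\le x\le n(1-a)$ we have $\psi(x+1)/\psi(x)=1+O(|\Delta(x)|)$ and $m(x)\le Cq(x)$. By (3.2),
$$|\sqrt{\psi(x+1)}-\sqrt{\psi(x)}|\le C\sqrt{D/m_0(x)}.$$
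Let $\psi_c=\psi(\lfloor\nu/2\rfloor)$. Summing outwards and using unimodality gives $|\sqrt m-\sqrt{\psi_cm_0}|\le n^C\sqrt\tau$ on this central range.

Outside the range, (3.3) shows that $m$ is bounded by $CnD$ or by its value at an end of the range. Hence $\sum(\sqrt m-\sqrt{\psi_cm_0})^2\le n^C(1+\psi_c)\tau$. Both $m$ and $m_0$ sum to one, so the triangle inequality gives $|1-\sqrt{\psi_c}|\le n^C\sqrt\tau$. The lemma follows. ∎

### 3.2 *Counting the Atoms*

We need a bound on Bernstein coefficients. If $P(\theta)=E\,c(Z)$, where $Z\sim Bi(l,\theta)$ and $P$ has degree at most $k\le l$, then
$$\frac1{l+1}\sum_yc(y)^2\le\prod_{i=0}^{k-1}\frac{l+2+i}{l-i}\int_0^1P^2 . \tag{3.4}$$
This follows from the Legendre–Hahn diagonalization (see [6]). Let $\mathcal B$ map $c$ to $P$, with uniform probability measures on both sides. The self-adjoint operator $\mathcal B\mathcal B^*$ maps $\theta^j$ to $\prod_{i<j}\{(l-i)/(l+2+i)\}\theta^j$ plus terms of lower degree. These products are therefore its eigenvalues, and (3.4) follows.

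**Proof of the lower bound in Theorem 2.3.** Let
$$\kappa(\theta)=\tfrac12\log\frac{\theta(1-\theta)}{a(1-a)},$$
so that $\beta(\theta)/\tau=\exp\{\sqrt n\,\kappa(\theta)+O(\log n)\}$. Fix $\varepsilon\in(0,1/2)$ and a compact subinterval of $(a,1-a)$. Put $\ell=\lceil\sqrt n\log n\rceil$. For an integer $\alpha$ with $\theta_0=\alpha/\ell$ in that subinterval, define
$$k=\lfloor n^{3/4}\sqrt{(1-\varepsilon)\kappa(\theta_0)}\rfloor,\qquad U(\theta)=\Big(\frac\theta{\theta_0}\Big)^\alpha\Big(\frac{1-\theta}{1-\theta_0}\Big)^{\ell-\alpha}\le e^{-2\ell(\theta-\theta_0)^2}.$$

Let $P$ have degree at most $k$, with $|P|\le2$ on $[0,1]$. Apply (3.4) with $l=\nu-\ell$, and use
$$\binom{\nu-\ell}{y-\alpha}\Big/\binom\nu y\le u^\alpha(1-u)^{\ell-\alpha}e^{O(\ell^2/n)}.$$
It follows that the coefficients of $UP$ in the basis $p_\theta(y)$ are bounded by $U(u)\exp\{k^2/(2n)+o(\sqrt n)\}$.

Lemma 3.1 gives $|m-m_0|\le n^C(\sqrt{\tau m_0}+\tau)$. Also $U(u)\sqrt{m_0(y)}\le\sqrt{\beta(\theta_0)}\,e^{o(\sqrt n)}$, as one sees by treating $|u-\theta_0|\le(\log n)^{-1/4}$ and its complement separately. Finally, $\int U\beta\ge c\beta(\theta_0)/n$. Hence the measures $Q=UG/\int U\beta$ and $Q_0=U\beta\,d\theta/\int U\beta$ satisfy
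$$\Big|\int P\,dQ-\int P\,dQ_0\Big|\le e^{-c\sqrt n}. \tag{3.5}$$

Write $\theta=\sin^2(\varphi/2)$ with $0\le\varphi\le\pi$, so that polynomials in $\theta$ are cosine polynomials in $\varphi$. The Beta law $Q_0$ has a $\varphi$-density with maximum $f^*\asymp\sqrt\ell$. Its mode corresponds to $\theta_0+o(1)$. On an interval $J$ of length $n^{-1/3}$ containing the mode, the density is $(1+o(1))f^*$.

Take the trapezoid that vanishes off $J$ and equals one on the middle fraction $1-2\varepsilon$ of $J$. By Jackson's theorem [5], it is within $O(n^{1/3}/k)=o(f^*|J|)$ of a cosine polynomial of degree $k$. Thus (3.5) gives
$$Q(J)\ge(1-2\varepsilon-o(1))f^*|J|.$$

Next let $F(t)=\{\sin((k+1)t/2)/((k+1)\sin(t/2))\}^2$. The cosine polynomial $F(\varphi-\varphi_1)+F(\varphi+\varphi_1)$ is nonnegative, is at least one at $\varphi_1$, and has integral $2\pi/(k+1)$ over $[0,\pi]$. By (3.5), every atom of $Q$ has mass at most $(1+o(1))2\pi f^*/k$.

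So $J$ contains at least $(1-2\varepsilon-o(1))k|J|/(2\pi)$ support points. As $\alpha$ varies, consecutive modes are $O(1/\ell)$ apart, so such intervals can be used to tile the region. Sum over them, let $\varepsilon\to0$, and exhaust $(a,1-a)$. This gives
$$\liminf n^{-3/4}N\ge\frac1{2\pi}\int\sqrt\kappa\,d\varphi=K.\qquad∎$$

## 4. THE UPPER BOUND

Many sign changes of $S$ in a short interval force $S$ to be very small there. The next result limits how small it can be.

**PROPOSITION 4.1.** Let $\omega=\omega_n\to\infty$ with $\omega\le\log n$. For an integer $y_1\in[\nu a/2,\ \nu-n^{3/4}]$, put
$$k_1=\nu-y_1,\qquad T=\omega^3\sqrt n\,\log n\,\log(3\nu/k_1),\qquad L=\sqrt{k_1T}.$$
For all large $n$ and all such $y_1$, we have $\max_{|y-y_1|\le L}|S(y)|>e^{-T}$.

**Proof.** See Section 6.

**LEMMA 4.2.** Let $y_*\in[\nu a/2,\ \nu-n^{3/4}]$ be an integer, let $k_*=\nu-y_*$, and let $\sqrt n\log n\le h=o(k_*)$. There is a function $F$, analytic on $|z-y_*|\le10h$ and real on the real axis, such that $|F|\le e^{Ch^2/k_*}$. At the integers of this disc, $F=AS$ with $1\le A\le e^{Ch^2/k_*}$. Here $C$ depends only on $(a,b)$.

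**Proof.** Extend $\delta(z)=M(z+1)/\{M(z)+M(z+1)\}$, and hence (2.1), to complex arguments. With $t=M(y_*+1)/M(y_*)$, set
$$F(z)=S(z)\,\frac{\{M(z)+M(z+1)\}^2\{M(z-1)+M(z)\}^2}{\{M(y_*)t^{z-y_*}\}^4}.$$
The poles of $S$ cancel. Log-convexity gives $M(y)\ge M(y_*)t^{y-y_*}$ at integers, so $A\ge1$.

By Lemma 2.1(b), $c\le t\le Cn$, and $\log\{M(x+1)/M(x)\}=\log t+O(h/k_*)$ for the integers concerned. Summing and using log-convexity again,
$$|M(z)|\le M(\Re z)\le M(y_*)\,t^{\Re z-y_*}e^{Ch^2/k_*}.$$
Powers of $n$ are absorbed because $h^2/k_*\ge\log^2n$. ∎

Let $P$ be the polynomial interpolating $F$ at $J$ points of $[y_*-h,y_*+h]$. Hermite's remainder formula on the circle of radius $10h$ gives
$$|F-P|\le2^{-J}e^{Ch^2/k_*}\quad\text{on }[y_*-h,y_*+h]. \tag{4.1}$$

**Proof of the upper bound and of uniqueness in Theorem 2.3.** Take $y_*=y_1$ and $h=L$. If $S$ has $J$ sign changes on $|y-y_1|\le L$, then $F$ has $J$ zeros there, and (4.1) gives $|S|\le2^{-J}e^{CT}$ there. Proposition 4.1 forces $J\le CT=CL\sqrt{T/k_1}$.

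Cover $[\nu a/2,\nu-n^{3/4}]$ by such intervals with bounded overlap. To the left of this range $S$ is positive, and to its right there are at most $n^{3/4}+1$ integers. So the total number of sign changes is at most
$$Cn^{3/4}+C\omega^{3/2}n^{1/4}\sqrt{\log n}\sum_{k=1}^\nu\sqrt{\frac{\log(3\nu/k)}k}\ \le\ C\omega^{3/2}n^{3/4}\sqrt{\log n}.$$
This holds however slowly $\omega\to\infty$, so the number is $O(n^{3/4}\sqrt{\log n})$. Lemma 2.1(d) gives the upper bound.

All least favourable priors have the same Bayes rule. They therefore have the same $m$, and hence the same moments up to order $\nu$. They are all supported on the zeros of $R-r$, of which there are fewer than $\nu$ in $[a,b]$. Hence they coincide. ∎

## 5. DISCUSSION AND CONCLUSIONS

Theorem 2.3 gives $N=n^{3/4+o(1)}$ for every fixed proper subinterval with $1/2$ in its interior. An algorithm that adds one support point at a time, like that of [12], therefore needs at least order $n^{3/4}$ stages to reach the exact solution. The exponent reflects the concentration of the Beta$(s,s)$ prior. Near $1/2$ the marginal of $G$ must match that of $\beta$ to relative accuracy $e^{-c\sqrt n}$, while a perturbation of degree $k$ is damped only by $e^{-k^2/(2n)}$.

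We have not removed the factor $(\log n)^{1/2}$, and we do not prove that $K$ is the exact constant. For $b\le1/2$, Theorem 2.2 shows that $N$ is bounded exactly when $nb$ is bounded, but it does not identify the growth rate. Normalized loss is not treated.

## 6. APPENDIX

We prove Proposition 4.1 by contradiction. We construct a smooth solution of the equation $S=0$, and compare it with $\delta$ through a weighted estimate of Carleman type. The estimate carries the assumed smallness of $S$ back to a point where it is known to fail.

### 6.1 *Consequences of the Failure of Proposition 4.1*

Suppose that, along a subsequence, $|S(y)|\le e^{-T}$ for $|y-y_1|\le L$. Put
$$\lambda=\omega^2\log n,\qquad \eta=n^{-\sqrt\omega},\qquad y_a=\lceil\nu a+\omega\sqrt n\log n\rceil,\qquad y_2=y_1+\lfloor L/4\rfloor .$$
Call a quantity *tiny* if it is $O(e^{-cT})$. It remains tiny after multiplication by $\exp\{O(\lambda\sqrt n\log(3\nu/k_1))\}$.

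We have $n^{5/8}\le L=o(k_1)$. Hence Lemma 2.1(c) gives $y_a+L/2\le y_1\le nb-L/2$. By Lemma 2.1(b), for $na\le x\le\min(nb,\nu-n^{3/4}/2)$,
$$\frac{m(x+1)}{m(x)},\ \ \frac{m_0(x+1)}{m_0(x)},\ \ \frac{\psi(x+1)}{\psi(x)}\ =\ 1+O\Big(\frac{\sqrt n}{\nu-x}\Big). \tag{6.1}$$
Starting from the centre, we find that $m$, $m_0$ and $\psi$ are at least $\exp\{-C\sqrt n\log(3\nu/k_1)\}$ on $[y_a-1,y_2+1]$.

By (3.1), $\tau\le n^{-c\omega}m_0(y_a)$. So (3.2) and Lemma 3.1 give
$$D\le\eta^2m_0(y_a),\qquad\text{and}\qquad \psi=1+o(1),\ \ |\Delta|\le\eta\ \text{ on }[y_a,\nu-y_a]. \tag{6.2}$$

Define
$$H(\theta)=\sum_{y\le y_1}S(y)p_\theta(y).$$
By Chernoff's bounds, $H(\theta)-\{R(\theta)-r\}[\theta\le y_1/\nu]$ is tiny on $[0,1]$. For $\theta\ge y_1/\nu$, even $\sum_{y\le y_1}|S(y)|p_\theta(y)$ is tiny. In particular,
$$H\text{ is tiny on the support of }G,\qquad \max(H,0)\text{ is tiny on }[a,1]. \tag{6.3}$$

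Put $A_y^+=(1-u)\delta_0(y)$ and $A_y^-=u\{1-\delta_0(y-1)\}$. Then
$$A_y^--A_y^+=\frac{s(2y-\nu)}{\nu(n+2s)},\qquad \frac{A^+_y}{A^-_y}\le1+\frac sy.$$
Subtracting from (2.1) its analogue for $\delta_0$, which vanishes, gives
$$S(y)=D+2A_y^+\Delta(y)-2A_y^-\Delta(y-1)+(1-u)\Delta(y)^2+u\Delta(y-1)^2 . \tag{6.4}$$

**LEMMA 6.1.** With $\chi(x)=\min\{1,m_0(y_a)/m_0(x)\}$, we have $|\Delta(y_2)|\le\eta^2\chi(y_2)$.

**Proof.** By (6.3), $\sum_{y\le y_2}m(y)S(y)$ is tiny. This sum equals
$$D\,P(Y\le y_2)+E\big\{\big((\delta(X)-\xi)^2-(\delta_0(X)-\xi)^2\big)[Y\le y_2]\big\}.$$
Conditioning on $X$ and using (3.2), we obtain
$$\Big(1-\frac{y_2}\nu\Big)m(y_2)\{\delta(y_2)^2-\delta_0(y_2)^2\}=D\,P(Y>y_2)-\sum_{x\ge y_2}q(x)\Delta(x)^2+\text{tiny}. \tag{6.5}$$
If $y_2\le\nu-y_a$, this gives $m_0(y_2)|\Delta(y_2)|\le n^C\tau$, which suffices.

Now let $y_2>\nu-y_a$, so that $\chi(y_2)=1$. If the maximum of $m$ on $[y_2,\nu]$ is attained at $y_2$, then $P(Y>y_2)\le\nu m(y_2)$. Otherwise (3.3) shows that the sum in (6.5) exceeds $D\,P(Y>y_2)$. In both cases $\Delta(y_2)\le n^CD+\text{tiny}\le\eta^2$.

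For the other direction, (6.4) gives
$$\Delta(y-1)\ge(A_y^+/A_y^-)\Delta(y)-n^C|S(y)|,$$
and $0<A_y^+/A_y^-\le1-c/\sqrt n$ on $(y_2,y_1+L]$. Iterating over this range gives $\Delta(y_2)\ge-e^{-cL/\sqrt n}-\text{tiny}\ge-\eta^2$. ∎

### 6.2 *A Smooth Equalizer*

Let $f_x(\theta)=\theta^x(1-\theta)^{\nu-x}\beta(\theta)/M_0(x)$ be the Beta$(x+s,\nu-x+s)$ density. Stirling's formula shows that $f_x\le Cn$ for $0\le x\le\nu$. It also shows that $f_x\ge c$ on $[\delta_0(x),\delta_0(x+1)]$ for $y_a-1\le x\le y_2$.

**LEMMA 6.2.** There are real functions $\Delta_1,\psi_1,\rho$ with the following properties, where $x$ ranges over $[y_a-1,y_2]$ and $y$ over $[y_a,y_2]$.

(a) $\Delta_1(y_2)=\Delta(y_2)$ and $|\Delta_1(x)|\le\eta$. The right side of (6.4) vanishes at $y$ when $\Delta$ is replaced by $\Delta_1$.

(b) $\psi_1(y_2)=1$, and $\psi_1=1+O(n^2\eta)$ on $[y_a-1,y_2+1]$. The ratio $\psi_1(x+1)/\psi_1(x)$ is the odds ratio of $\delta_0(x)+\Delta_1(x)$ to $\delta_0(x)$.

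(c) $M_\rho(y)=\psi_1(y)M_0(y)$, and $\rho=(1+o(1))\beta$ on $[\delta_0(y_a-1),\delta_0(y_2)]$. For all $0<\theta<1$,
$$|\rho(\theta)|\le CnM_0(x)\,\theta^{-x-1}(1-\theta)^{x-\nu-1}. \tag{6.6}$$

**Proof.** We use a classical summation formula of Abel–Plana type. Let $F$ be analytic and of polynomial growth on a strip $x_1\le\Re z\le x_2$ of width at least $3$, and continuous up to its boundary. Let $F_1$ be the primitive with $F_1(x_2)=0$. Put
$$U(z)=\frac\pi2\int_{-\infty}^\infty F_1(z+\tfrac12+it)\,\mathrm{sech}^2(\pi t)\,dt .$$
The residue theorem, applied to $\pi^2F_1(\zeta)/\sin^2\pi(\zeta-z)$, gives $U(z)-U(z-1)=F(z)$. This equation continues $U$ to the strip $x_1-1\le\Re z\le x_2$. We write $\Sigma F=U-U(x_2)$.

(a) Continue $m_0$ by Gamma functions:
$$m_0(z)=\text{const}\cdot\frac{\Gamma(z+s)\Gamma(\nu-z+s)}{\Gamma(z+1)\Gamma(\nu-z+1)}.$$
On $y_a-1\le\Re z\le y_2$ its logarithmic derivative is $O(s/n^{3/4})=o(1)$. The product formula for $\Gamma$ shows that $|m_0(z)|$ increases with $|\Im z|$.

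Let $j(z)=m_0(z)A_z^+$. Then $m_0(z)A_z^-=j(z-1)$. With $\langle z\rangle=1+|\Im z|/n$, we also have $|j(z)|\ge c\langle z\rangle^2|m_0(z)|/n$. It suffices to find a fixed point of the map
$$\Delta_1\ \longmapsto\ \frac{j(y_2)\Delta(y_2)+\Sigma F}{j},$$
where, on $y_a\le\Re z\le y_2$,
$$F(z)=-\frac{m_0(z)}2\Big\{D+\Big(1-\frac z\nu\Big)\Delta_1(z)^2+\frac z\nu\Delta_1(z-1)^2\Big\}.$$
We work in the ball $|\Delta_1(z)|\le\eta\chi(\Re z)$ of analytic functions that are real on the real axis.

Put $\Xi(z)=|m_0(z)|\chi(\Re z)$. By (6.2), $|F|\le C\eta^2\langle z\rangle\Xi$. On the real axis $\Xi=\min\{m_0,m_0(y_a)\}$. Hence $\Xi\le C\,\Xi(z)$ along the path that runs from $y_2$ to $\Re z$ and then vertically to $z$. Since $\log\Xi$ has Lipschitz constant $o(1)$, it follows that
$$|\Sigma F(z)|\le Cn\eta^2\langle z\rangle^2\,\Xi(z).$$
With Lemma 6.1, the image is bounded by $Cn^2\eta^2\chi(\Re z)$. The same estimate for differences gives the contraction factor $Cn^2\eta=o(1)$ in the norm $\sup|\cdot|/\chi$. This proves (a).

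(b) The function $\log(1+\Delta_1/\delta_0)-\log\{1-\Delta_1/(1-\delta_0)\}$ is $O(n\eta\langle z\rangle^{-2})$. Evaluate it at $z-1$, apply $\Sigma$, and subtract the value at $y_2$. The result is a function $\log\psi_1$ that is analytic and $O(n^2\eta)$ on $y_a-1\le\Re z\le y_2+1$.

(c) Define $\rho$ by Mellin inversion in the variable $\theta/(1-\theta)$:
$$\rho(\theta)=\frac1{2\pi i}\int_{\Re z=x}\psi_1(z)M_0(z)\,\theta^{-z-1}(1-\theta)^{z-\nu-1}dz .$$
This does not depend on $x$, and $M_\rho=\psi_1M_0$ in the open strip. The same formula with $\psi_1$ replaced by $1$ gives $\beta$.

The product formula gives $|M_0(x+it)|\le M_0(x)/\{1+t^2/(2n)^2\}$. This proves (6.6), and also the same bound for $|\rho-\beta|$ with an additional factor $Cn^2\eta$. When $\theta=\delta_0(x)$, the right side of (6.6) equals $Cn\beta(\theta)/\{\theta(1-\theta)f_x(\theta)\}\le n^C\beta(\theta)$. ∎

### 6.3 *The Weighted Estimate*

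Let $y_0$ be the least integer $\ge y_a$ such that $|\Delta|\le\eta$ on $[y_0,y_2]$. There are two cases.

*Case I:* $y_0=y_a$.

*Case II:* $y_0>y_a$. Then $|\Delta(y_0-1)|>\eta\ge|\Delta(y_0)|$, and $y_0>\nu-y_a$ by (6.2). The terms of (6.4) involving $\Delta(y_0-1)$ equal $u\{(1-\delta)^2-(1-\delta_0)^2\}(y_0-1)$, whose modulus is at least $2A^-_{y_0}\eta-u\eta^2$. Hence
$$|S(y_0)|\ge2\eta(A^-_{y_0}-A^+_{y_0})-\eta^2-D\ge\eta^2. \tag{6.7}$$
In particular, $y_0<y_1-L$.

Fix any $\varsigma>0$ and put
$$\Lambda=\lfloor\varsigma\lambda\sqrt n\rfloor,\qquad k=\nu-y_0,\qquad u_0=y_0/\nu,\qquad \sigma=\Lambda^2u_0/k .$$
We write $A\lesssim B$ for $A\le e^{o(\sigma)}B$. The quantities $\log(1/\eta)$, $\Lambda\sqrt n/k$ and $\Lambda^3/k^2$ are all $o(\sigma)$, while $\sigma=o(\Lambda)$.

Let $w(\theta)=(1-\theta)^{-\Lambda}$. For $y\le y_2+1$ put
$$W(y)=\int w\,p_\theta(y)\beta\,d\theta=m_0(y)V(y),\qquad V(y)=\prod_{i=1}^\Lambda\frac{\nu+2s-i}{\nu-y+s-i}.$$
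The sequence $W$ is increasing. Expanding the product and using (3.1) gives
$$\log\frac{W(y+1)}{W(y)}=\frac{(1+o(1))\Lambda}{\nu-y}\quad(y\ge\nu a/2),\qquad W(y_0)=e^{\sigma/2+o(\sigma)}(w\beta)(u_0). \tag{6.8}$$

Finally, set
$$I=\int_0^1|H|w\beta,\qquad E_1^2=\max_{y_0<y\le y_2}S(y)^2W(y),\qquad E=\max(E_1,E_0),$$
where $E_0^2=e^{\sigma/4}W(y_0)$ in Case I and $E_0^2=W(y_0)$ in Case II.

**LEMMA 6.3.** $E\lesssim E_0$ and $I\lesssim e^{-\sigma/2}E_0^2$.

We shall use the following inequality. If $P$ is a polynomial of degree at most $\nu$, then
$$\beta(\theta)|P^{(i)}(\theta)|\le n^C\int_0^1|P|\beta\qquad(0\le i\le4,\quad 1/n\le\theta\le1-1/n). \tag{6.9}$$
To see this, apply to $Q=P\cdot\{\theta(1-\theta)\}^{\lfloor s\rfloor}$ the inequalities of Nikolskii and Markov [5] on $[0,1]$, namely $\max|Q|\le C(\deg Q)^2\int|Q|$ and $\max|Q'|\le2(\deg Q)^2\max|Q|$.

**Proof of Lemma 6.3.**

*Step 1: the difference of the two priors.* Let $y_-=y_0-1$ in Case I and $y_-=y_0-\Lambda$ in Case II. Put $\Theta=[\delta_0(y_-),\delta_0(y_2)]$ and $\gamma=\psi(y_2)$. Let $\mu$ be the restriction of $G/\gamma-\rho\,d\theta$ to $\Theta$, and define
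$$g=M_\mu/M_0,\qquad g_1=\psi/\gamma-\psi_1 .$$

By the choice of $y_0$, we have $\psi/\gamma=1+O(n^C\eta)$ on $[y_0,y_2+1]$. By (6.1), $\psi/\gamma\lesssim1$ on $[y_-,y_0]$. Since $\psi(x)=\int f_x\,dG/\beta$, the two bounds on $f_x$ yield
$$\int d|\mu|/\beta\lesssim1,\qquad |g(y)|\lesssim1\quad(0\le y\le\nu). \tag{6.10}$$

Subtract the equation for $\Delta_1$ from (6.4). The difference $h=\Delta-\Delta_1$ satisfies $h(y_2)=0$ and
$$|h(y-1)|\le(1+C/\sqrt n)|h(y)|+n^C|S(y)|\qquad(y_0<y\le y_2).$$
By (6.8), $W^{1/2}$ grows by a factor larger than $1+C/\sqrt n$ at each step. Iteration therefore gives $|h|\le n^CE_1W^{-1/2}$. Summing the differences of the log odds from $y_2$, we obtain
$$|g_1|\le n^CE_1W^{-1/2}\quad\text{on }[y_0,y_2+1]. \tag{6.11}$$

The difference $g_1-g$ comes from the two sides of $\Theta$. Let $t_x=M_0(x+1)/M_0(x)$, which is the odds of $\delta_0(x)$, and let $\Omega(x,y)=M_0(x)t_x^{y-x}/M_0(y)$. For $G$, use the monotonicity of $\theta/(1-\theta)$. For $\rho$, use (6.6) with $x=y_-$ and with $x=y_2$. We obtain
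$$|g_1(y)-g(y)|\lesssim\Omega(y_-,y)+\Omega(y_2,y)\qquad(y_0\le y\le y_1+\Lambda+1).$$

The second term is tiny, because $\log t_x$ has increments at least $1/(2k_1)$ on $[y_1,y_2]$. For the first term, put $i=y-y_-$. When $i\le3\Lambda$,
$$\log\Big\{\Omega(y_-,y)\sqrt{W(y)/W(y_0)}\Big\}=-\frac{i^2}{2ku_0}+\frac{\Lambda(y-y_0)}{2k}+o(\sigma).$$
This is at most $\sigma/8+o(\sigma)$ in Case I, and at most $o(\sigma)$ in Case II. When $i\ge3\Lambda$ the left side decreases in $y$, since
$$\log(t_y/t_{y_-})\ge\log\Big(1+\frac{3\Lambda}{n-y+s}\Big)\ge\frac{2\Lambda}{\nu-y}.$$
Consequently,
$$|g_1-g|\lesssim E_0W^{-1/2}\ \text{ on }[y_0,y_1+\Lambda+1],\qquad |g|\lesssim EW^{-1/2}\ \text{ on }[0,y_1+\Lambda]. \tag{6.12}$$

*Step 2: $I\lesssim e^{-\sigma/2}E^2$.* The function $w\beta$ is increasing. By (6.8), the part of $I$ to the left of $\Theta$ is therefore $\lesssim(w\beta)(u_0)\lesssim e^{-\sigma/2}W(y_0)$.

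The part to the right of $\Theta$ is tiny. Indeed, $w\le(2\nu/k_1)^\Lambda$ for $\theta\le y_1/(\nu-\Lambda)$, and beyond that point each $w\,p_\theta(y)$ with $y\le y_1$ decreases.

On $\Theta$, (6.3) and Lemma 6.2(c) give
$$\int_\Theta|H|w\beta\le2\int Hw\,d\mu+\text{tiny}.$$
Expanding $w=\sum_\alpha\binom\Lambda\alpha\{\theta/(1-\theta)\}^\alpha$, we find
$$\int Hw\,d\mu=\sum_{y\le y_1}S(y)W(y)\,\mathbb E\,g(y+\alpha).$$
Here $\alpha$ is $Bi(\Lambda,\theta)$ with $\theta\sim\text{Beta}(y+s,\nu-y+s-\Lambda)$. By (6.12), the modulus of the term with index $y$ is
$$\lesssim E\,|S(y)|\,W(y)^{1/2}\ \mathbb E\sqrt{W(y)/W(y+\alpha)}.$$

First let $y\ge y_0-\Lambda$. For each fixed $\varepsilon>0$, binomial and Beta tail bounds give $\alpha\ge(1-\varepsilon)\Lambda u_0$ except with probability $O(e^{-c\Lambda})$. By (6.8), the last expectation is $\lesssim e^{-\sigma/2}$. Also $|S|W^{1/2}\le2E$.

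Next let $y<y_0-\Lambda$. The expectation is at most one, and
$$|S(y)|W(y)^{1/2}\le2W(y_0-\Lambda)^{1/2}\lesssim e^{-\Lambda^2/(2k)}E\le e^{-\sigma/2}E .$$
Summing over $y$ completes the step.

*Step 3: $E_1^2\lesssim I+EE_0$.* Let $\Phi(\theta)=\sum_{y\le y_1}V(y)S(y)p_\theta(y)$. We first show that
$$\int_0^1|\Phi|\beta\le I. \tag{6.13}$$
We have $V(y)=\int_0^1v^{\nu-y}\,\Pi(dv)$, where
$$\Pi(dv)=\frac{v^{s-\Lambda-1}(1-v)^{\Lambda-1}}{B(\nu+2s-\Lambda,\Lambda)}\,dv.$$
With $Z=\theta+v(1-\theta)$, it follows that $\Phi(\theta)=\int Z^\nu H(\theta/Z)\,\Pi(dv)$. The substitution $\theta'=\theta/Z$ gives $Z=v/\{1-(1-v)\theta'\}$ and $\beta(\theta)d\theta=(Z^2/v)^s\beta(\theta')d\theta'$. Hence $\int|\Phi|\beta$ is at most the integral of $|H(\theta')|\beta(\theta')$ against
$$\int_0^1\frac{v^{\nu+2s-\Lambda-1}(1-v)^{\Lambda-1}}{B(\nu+2s-\Lambda,\Lambda)\,\{1-(1-v)\theta'\}^{\nu+2s}}\,dv=(1-\theta')^{-\Lambda}.$$
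The last equality is Euler's integral for ${}_2F_1(\nu+2s,\Lambda;\nu+2s;\theta')$. This proves (6.13).

Now $S(y)$ is a function of $(\psi(y-1),\psi(y),\psi(y+1))$. It is homogeneous of degree zero and has bounded second derivatives near $(1,1,1)$. Writing $v_0=\delta_0(1-\delta_0)$, its differential at that point is
$$\mathcal Lg(y)=2A_y^+v_0(y)\{g(y+1)-g(y)\}-2A_y^-v_0(y-1)\{g(y)-g(y-1)\}.$$
The same function vanishes at $\psi_1$. So (6.11) gives, for $y_0<y\le y_1$,
$$S(y)=\mathcal Lg_1(y)+O\big(n^C\eta E_1W(y)^{-1/2}\big).$$

Multiply by $S(y)W(y)$ and sum. The error terms contribute $o(E_1^2)$. By (6.12), replacing $g_1$ by $g$ costs $\lesssim E_1E_0$. By (6.10), adding the indices $y\le y_0$ costs $\lesssim W(y_0)$. Moreover, $S^2W$ is tiny on $(y_1,y_2]$. Therefore
$$E_1^2\lesssim\Big|\sum_{y\le y_1}V(y)S(y)\,m_0(y)\mathcal Lg(y)\Big|+EE_0 . \tag{6.14}$$

With $t=\theta/(1-\theta)$, we have $m_0(y)g(y)=\int p_\theta(y)\,d\mu$ and
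$$m_0(y)g(y+1)=t_y^{-1}\int t\,p_\theta(y)\,d\mu,\qquad m_0(y)g(y-1)=t_{y-1}\int t^{-1}p_\theta(y)\,d\mu .$$
The factors $v_0$ cancel the denominators of $t_y^{-1}$ and $t_{y-1}$. Thus $m_0(y)\mathcal Lg(y)=\int p_\theta(y)Q(y,\theta)\,d\mu$, where $Q$ is a polynomial in $y$ of degree at most four whose coefficients are bounded by $n^C$ on $\Theta$.

Since $y\,p_\theta(y)=\{\theta(1-\theta)\partial_\theta+\nu\theta\}p_\theta(y)$, the sum in (6.14) has modulus at most $n^C\sum_{i\le4}\int|\Phi^{(i)}|\,d|\mu|$. By (6.9), (6.13) and (6.10), this is $\lesssim I$.

Steps 2 and 3 give $E^2\lesssim e^{-\sigma/2}E^2+EE_0$. Hence $E\lesssim E_0$, and Step 2 then gives the bound on $I$. ∎

### 6.4 *Completion of the Proof of Proposition 4.1*

After passing to a further subsequence, we may assume that the same case occurs for every $n$. The case does not depend on $\varsigma$.

*Case II.* Take $\varsigma=1$ and a small fixed $\varepsilon>0$. Lemma 6.3 and (6.8) give
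$$|S(y)|\le\exp\{-\varepsilon\Lambda^2/(3k)\}\qquad(y_0+\varepsilon\Lambda\le y\le y_0+2\varepsilon\Lambda).$$
Apply Lemma 4.2 with $y_*=y_0$ and $h=2\varepsilon\Lambda$. Interpolate $F$ at $J=\lceil B\varepsilon^2\Lambda^2/k\rceil$ equally spaced integers of this range, with spacing $\lfloor\varepsilon\Lambda/J\rfloor$. This is possible because $\Lambda/k\to0$. The absolute values of the Lagrange basis polynomials at $y_0$ sum to at most $C^J$. By (4.1),
$$|S(y_0)|\le e^{C\varepsilon^2\Lambda^2/k}\big\{2^{-J}+C^Je^{-\varepsilon\Lambda^2/(3k)}\big\}.$$
Choose $B$ large and then $\varepsilon$ small. The right side is at most $e^{-c\sigma}$, which contradicts (6.7).

*Case I.* Lemma 6.3 and (6.8) give $I\lesssim e^{\sigma/4}(w\beta)(u_0)$. The function $wH$ is a polynomial, because $\Lambda<k_1$. So (6.9) yields
$$|H(\theta)|\lesssim e^{\sigma/4}\,\frac{(w\beta)(u_0)}{(w\beta)(\theta)}\qquad(1/n\le\theta\le1-1/n). \tag{6.15}$$

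For $|z|\le1$ define
$$\theta(z)=a-\frac2{\sqrt n}+\lambda z\sqrt{\frac{a(1-a)}\nu},\qquad \Upsilon(z)=\lambda^{-2}\log|H(\theta(z))| .$$
The function $\Upsilon$ is subharmonic and does not depend on $\varsigma$. We have $\sqrt\sigma/\lambda\to\zeta=\varsigma\sqrt{a/(1-a)}$, and $u_0-a=o(\lambda/\sqrt n)$. Thus (6.15) gives $\Upsilon(x)\le\zeta^2/4-\zeta x+o(1)$ on $[0,1]$, for every fixed $\zeta>0$. Taking $\zeta$ close to $2x$, from finite grids of decreasing mesh, gives
$$\Upsilon(x)\le-x^2+o(1)\quad\text{uniformly on }[0,1].$$

Next, $|H(\theta)|\le2(|\theta|+|1-\theta|)^\nu$ gives
$$\Upsilon(z)\le\tfrac12(\Im z)^2+o(1)\quad\text{on }|z|\le1.$$
Finally, $\delta\ge a$ gives $R(\theta(0))\ge4/n$. Hence $H(\theta(0))\ge1/n$, and $\Upsilon(0)\ge-o(1)$.

These three properties are incompatible. On the quarter disc $|z|<1$, $0<\arg z<\pi/2$, consider the subharmonic function
$$\Upsilon(z)+\Re z^2-\pi^{-1}\Im(z^2\log z).$$
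It is at most $o(1)$ on the two radii and at most $2$ on the arc. The harmonic measure of the arc at $z$ is $O(|z|^2)$. Therefore
$$\Upsilon(te^{i\varphi})\le-\pi^{-1}t^2\log(1/t)\sin2\varphi+Ct^2+o(1)\qquad(0\le\varphi\le\pi/2).$$
On the rest of the circle $|z|=t$ we have $\Upsilon\le t^2/2+o(1)$. The mean value inequality now gives
$$-o(1)\le\Upsilon(0)\le-\frac{t^2\log(1/t)}{2\pi^2}+Ct^2+o(1),$$
which is false for a sufficiently small fixed $t$. This proves Proposition 4.1 and completes the proof of Theorem 2.3. ∎
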